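\documentclass[11pt]{article}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Accelerated convergence of the Douglas-Rachford algorithm\\ under strict feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds guarantee that the Douglas-Rachford algorithm solves a convex feasibility problem to relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ iterations, where $\kappa$ is a condition measure. We show that on strictly feasible problems the algorithm is much faster, with no momentum, averaging, or restarts. For two arbitrary closed convex sets, $O(\kappa\log(1/\varepsilon))$ iterations suffice, where $\kappa$ is the distance to a Slater point divided by its depth. For an affine subspace and a self-dual cone, the count drops to $O(\kappa\sqrt{\log(1/\varepsilon)}+\log(1/\varepsilon))$. Both bounds are independent of the dimension. For the non-negative orthant and the semidefinite cone we also bound the number of iterations until exact termination. In particular, if a linear subspace of $\R^n$ contains a unit vector with all entries at least $\rho>0$, the algorithm stops within $O(\rho^{-1}\sqrt n\log(2/\rho))$ iterations. This gives a quantitative answer to a conjecture of Pe\~na, Vera, and Zuluaga. One family of examples shows that the bound for self-dual cones is optimal up to a constant factor when $\log(1/\varepsilon)=O(\kappa^2)$, and that the termination bound for the orthant is optimal up to the logarithm.
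\end{abstract}

{\small\noindent{\bf Keywords:} Douglas-Rachford algorithm; Slater condition; acceleration; finite termination; condition measures}

\section{Introduction.}

We study the speed of the Douglas-Rachford algorithm~\cite{LM} for the problem
\begin{equation}\label{eq.feas}
\text{find } x\in A\cap B,
\end{equation}
where $A,B\subseteq\R^n$ are closed convex sets and the problem is {\em strictly feasible}, that is, $A\cap\inter B\ne\emptyset$.

Our starting point is a pair of results of Pe\~na, Vera, and Zuluaga~\cite{PVZ} for a linear subspace $A=L$ and the orthant $B=\R^n_+$. In this case the algorithm iterates the mapping
\begin{equation}\label{eq.max}
F(w)=\max(\Pi_L(w),\Pi_{L^\perp}(w)).
\end{equation}
The first result~\cite[Thms.~1 and~4]{PVZ} is that each step multiplies the squared distance to the fixed point set by at most $1-1/H^2$, where $H$ is an error bound constant. The second~\cite[Thm.~5]{PVZ} is that the algorithm stops after finitely many steps if $L$ or $L^\perp$ meets $\R^n_{++}$. The authors conjecture that a condition measure controls the number of these steps. Read together, the two results suggest a question that does not seem to have been raised:
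\begin{quote}
{\em Does strict feasibility only cut off the end of a slowly convergent sequence, or does it make the whole sequence faster?}
\end{quote}

To make the question precise, consider the {\em margin}
\begin{equation}\label{eq.rho}
\rho=\rho(L):=\max\Big\{\min_i x^{(i)}: x\in L,\ \|x\|=1\Big\}.
\end{equation}
When $\rho>0$ we have $H=O(1/\rho)$. The error bound therefore yields relative accuracy $\varepsilon$ in $O(\rho^{-2}\log(1/\varepsilon))$ iterations. No uniform bound on the contraction of a single step can do better. Indeed, if $L\subseteq\R^2$ is spanned by $(\cos\theta,\sin\theta)$ with $0<\theta\le\pi/4$, then the step from $(-\sin\theta,\cos\theta)$ reduces the distance to $L\cap\R^2_+$ only from $1$ to $1-\rho^2$. Nevertheless, we show that the worst-case number of iterations is
\[
\Theta\left(\rho^{-1}\sq\log\right)
\]
where $\sq\log:=\sqrt{\log(1/\varepsilon)}$, for small $\varepsilon$ with $\log(1/\varepsilon)=O(\rho^{-2})$. This is the square root of the count given by the error bound.

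We prove upper bounds for three nested classes of problems, in terms of a condition measure $\kappa$ (see~\eqref{eq.slater}) that can be taken equal to $2/\rho$ in the case above. The first class consists of all strictly feasible problems~\eqref{eq.feas}. Here every $\lceil24\kappa\rceil$ iterations halve the distance to the limit (Theorem~\ref{thm.general}). The second class consists of an affine subspace and an obtuse cone, for instance any self-dual cone. Here the error after $k\le\kappa^2$ iterations decays like $\exp(-\Omega(k^2/\kappa^2))$ (Theorem~\ref{thm.gauss}). In the third class the cone is the orthant or the semidefinite cone. Here the algorithm stops within $O(\kappa\sqrt n+n)$ iterations up to a logarithmic factor (Theorem~\ref{thm.finite}). This settles the conjecture mentioned above (Corollary~\ref{cor.orthant}). Theorem~\ref{thm.lower} gives the corresponding lower bounds.

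The linear rates in~\cite{BNP,PVZ,Phan} come from contraction estimates for one step. Such estimates can be exact in the absence of strict feasibility: for two subspaces, the rate is the cosine of their Friedrichs angle~\cite{BBNPW}. Linear rather than quadratic dependence on a condition measure has been obtained by changing the algorithm. Applegate et al.~\cite{AHLL} obtain it for primal-dual methods in linear programming by averaging and restarting, and Soheili and Pe\~na~\cite{SP} obtain it for the perceptron by smoothing. Rescaling methods even achieve logarithmic dependence~\cite{DVZ}. Our results concern the original iteration, which has no parameter and is given no estimate of $\kappa$.

Finite termination under strict feasibility goes back to Spingarn~\cite{Spingarn}. Bauschke et al.~\cite[Thm.~3.7]{BDNP} proved it for an affine subspace and a polyhedron. These arguments, like the one in~\cite{PVZ}, do not bound the number of steps. Bauschke and Dao~\cite{BD} obtained a count of order $1/\theta$ in a configuration that reduces to a planar rotation by an angle $\theta$. The identification bounds of Liang et al.~\cite{LFP}, and of Lu and Yang~\cite{LY} for a related method, depend on how close the limit point is to degeneracy. Our bounds involve no property of the limit.

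We borrow three ideas. The first is Spingarn's device, also used in~\cite{BDNP,PVZ}, of summing inequalities between pairs of iterates that are far apart in time. The second is the derivation of exponential decay from a bound on a tail sum, as in the multiplier method for damped waves~\cite{Komornik}. The third is the perceptron argument~\cite{Novikoff}, which compares the norm of a sum of vectors with its component along a strictly feasible direction.

Section~\ref{sec.prelim} fixes notation and collects standard estimates. Section~\ref{sec.general} treats arbitrary convex sets. Section~\ref{sec.cones} treats an affine subspace and a cone. Section~\ref{sec.lower} constructs the worst-case examples, and Section~\ref{sec.final} lists the questions that remain open.

\section{Preliminaries.}\label{sec.prelim}

We write $\Pi_S$ for the Euclidean projection onto a closed convex set $S$, and $K^*$ for the dual of a cone~$K$. The $i$-th entry of a vector $x$ is $x^{(i)}$, its positive part is $x^+$, and $\one$ is the vector of ones. Logarithms are natural and all constants in $O(\cdot)$ are absolute.

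\begin{algorithm}[H]
\caption{Douglas-Rachford for problem~\eqref{eq.feas}}\label{algo.DR}
\begin{algorithmic}[1]
\State Choose $w_0\in\R^n$
\For{$k=0,1,2,\dots$}
\State $x_k:=\Pi_A(w_k)$, \quad $y_k:=\Pi_B(2x_k-w_k)$, \quad $w_{k+1}:=w_k+y_k-x_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Our analysis follows the residuals of the two projections,
\[
u_k:=w_k-x_k\quad\text{and}\quad p_k:=y_k-(x_k-u_k).
\]
They satisfy
\begin{equation}\label{eq.rel}
w_{k+1}=x_k+p_k=y_k+u_k,\qquad w_{k+1}-w_k=y_k-x_k=p_k-u_k,
\end{equation}
as well as the projection inequalities
\begin{equation}\label{eq.proj}
\ip{u_k}{x_k-z}\ge0\ \text{ for all } z\in A,\qquad \ip{p_k}{z-y_k}\ge0\ \text{ for all } z\in B.
\end{equation}

We quantify strict feasibility by a number $\kappa\ge1$ with the following property.
\begin{equation}\label{eq.slater}
\text{There exist } c\in A \text{ and } r>0 \text{ such that } \{z:\|z-c\|\le r\}\subseteq B \text{ and } \|w_0-c\|\le\kappa r.
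\end{equation}
If $A=L$, $B=\R^n_+$, and $\rho(L)>0$, then~\eqref{eq.slater} holds with $\kappa=2/\rho(L)$ for every $w_0$. To see this, let $c$ be a sufficiently large multiple of a maximizer in~\eqref{eq.rho}.

\begin{lemma}\label{lem.basic}
Suppose~\eqref{eq.slater} holds. Then $w_k$ converges to a point $\bar w\in A\cap B$. Furthermore, with $\delta_k:=\|w_k-\bar w\|$,
\begin{enumerate}[label=(\roman*)]
\item $\|w_k-z\|$ is non-increasing in $k$ for each $z\in A\cap B$; in particular, $\delta_k$ is non-increasing and $\delta_k\le2\dist(w_k,A\cap B)$,
\item each of $\|u_k\|$, $\|p_k\|$, and $\|y_k-\bar w\|$ is at most $\delta_k$,
\item $\ip{u_k}{x_k-\bar w}+\ip{p_k}{\bar w-y_k}\le\frac12(\delta_k^2-\delta_{k+1}^2)$, and both terms on the left are non-negative,
\item $r\|p_k\|\le\ip{p_k}{c-y_k}$, and $\sum_{k\ge a}\|p_k\|\le\kappa\delta_a$ for all $a\ge0$.
\end{enumerate}
\end{lemma}

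\begin{proof}
For any $z\in\R^n$, the relations~\eqref{eq.rel} give
\[
\ip{w_k-w_{k+1}}{w_{k+1}-z}=\ip{u_k-p_k}{y_k-z}+\ip{x_k-y_k}{u_k}=\ip{u_k}{x_k-z}+\ip{p_k}{z-y_k}.
\]
Therefore
\begin{equation}\label{eq.energy}
\|w_k-z\|^2-\|w_{k+1}-z\|^2=\|w_k-w_{k+1}\|^2+2\ip{u_k}{x_k-z}+2\ip{p_k}{z-y_k}.
\end{equation}
The first inequality in (iv) is~\eqref{eq.proj} for $z=c-rp_k/\|p_k\|$, and is trivial if $p_k=0$. Together with~\eqref{eq.energy} for $z=c$, it shows that $p_k\to0$. The iterates converge whenever the iteration has a fixed point~\cite[Thm.~1]{PVZ}, and $c$ is one. By~\eqref{eq.rel}, $x_k$ and $y_k$ have the same limit $\bar w$ as $w_k$, so $\bar w\in A\cap B$.

Statements (i) and (iii) follow from~\eqref{eq.proj} and~\eqref{eq.energy}. Statement (ii) holds because $\|u_k\|=\dist(w_k,A)$, $\|p_k\|=\dist(x_k-u_k,B)$, and $\|x_k-u_k-\bar w\|\le\delta_k$. Finally, summing~\eqref{eq.energy} for $z=c$ yields
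\[
2r\sum_{k\ge a}\|p_k\|\le\|w_a-c\|^2-\|\bar w-c\|^2\le(\|w_a-c\|+\|\bar w-c\|)\delta_a\le2\kappa r\delta_a.\qedhere
\]
\end{proof}

We keep the notation $\bar w$ and $\delta_k$ throughout.

\section{Accelerated convergence for two convex sets.}\label{sec.general}

Lemma~\ref{lem.basic}(iv) limits the total size of the residuals $p_k$. An individual residual can be far smaller than the error $\delta_k$. The main point of the next theorem is that this cannot happen on average over a tail of the sequence.

\begin{theorem}[Acceleration under strict feasibility]\label{thm.general}
Let $A,B\subseteq\R^n$ be closed convex sets and suppose~\eqref{eq.slater} holds. Then for all $a\ge0$
\begin{equation}\label{eq.tail}
\sum_{k>a}\delta_k^2\le6\delta_a\sum_{k\ge a}\|p_k\|\le6\kappa\delta_a^2.
\end{equation}
Consequently, $\|w_{a+t}-\bar w\|\le\frac12\|w_a-\bar w\|$ whenever $t\ge24\kappa$.
\end{theorem}

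\begin{proof}
Let $\ell>k$. Applying~\eqref{eq.rel}, then~\eqref{eq.proj} with $x_k\in A$ and $y_k\in B$, and then Lemma~\ref{lem.basic}(iii), we get
\begin{align*}
\ip{\bar w-x_k}{w_{\ell+1}-w_\ell}
&=\ip{x_k-\bar w}{u_\ell}+\ip{\bar w-y_k}{p_\ell}+\ip{w_{k+1}-w_k}{p_\ell}\\
&\le\ip{x_\ell-\bar w}{u_\ell}+\ip{\bar w-y_\ell}{p_\ell}+\ip{w_{k+1}-w_k}{p_\ell}\\
&\le\tfrac12(\delta_\ell^2-\delta_{\ell+1}^2)+\ip{w_{k+1}-w_k}{p_\ell}.
\end{align*}
Sum over $\ell>k$, which is legitimate because $\sum_\ell\|p_\ell\|<\infty$. The left side becomes
\[
\ip{\bar w-x_k}{\bar w-w_{k+1}}=\delta_{k+1}^2+\ip{p_k}{\bar w-w_{k+1}},
\]
and hence
\[
\tfrac12\delta_{k+1}^2\le\delta_{k+1}\|p_k\|+\sum_{\ell>k}\ip{w_{k+1}-w_k}{p_\ell}.
\]
Now sum over $k=a,\dots,b-1$. The last term telescopes in $k$, and we obtain
\[
\frac12\sum_{k=a+1}^{b}\delta_k^2\le\delta_a\sum_{k\ge a}\|p_k\|+\sum_{\ell>a}\ip{w_{\min(\ell,b)}-w_a}{p_\ell}\le3\delta_a\sum_{k\ge a}\|p_k\|.
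\]
Letting $b\to\infty$ and using Lemma~\ref{lem.basic}(iv) proves~\eqref{eq.tail}. Since $\delta_k$ is non-increasing, it follows that $t\delta_{a+t}^2\le6\kappa\delta_a^2$, which gives the last statement.
\end{proof}

\section{Intersection of an affine subspace and a cone.}\label{sec.cones}

In this section $A$ is an affine subspace and $B$ is a closed convex cone that is {\em obtuse}, that is, $B^*\subseteq B$ (see~\cite{BK}). The orthant, the second-order cone, the semidefinite cone, and their products are self-dual and hence obtuse.

Let $P$ be the orthogonal projection onto the linear subspace $A-A$ and let $Q:=I-P$. Each $u_k$ lies in the range of $Q$, and~\eqref{eq.rel} gives
\begin{equation}\label{eq.affine}
x_{k+1}=x_k+Pp_k,\qquad u_{k+1}=Qp_k,\qquad y_k=x_{k+1}+u_{k+1}-u_k.
\end{equation}
It follows that $\ip{u_k}{p_\ell}=\ip{u_k}{u_{\ell+1}}$ and that
\begin{equation}\label{eq.dy}
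y_{k+1}-y_k=p_{k+1}-2u_{k+1}+u_k.
\end{equation}
Since $B$ is a cone, we have $p_k\in B^*$ and $\ip{p_k}{y_k}=0$. Obtuseness then yields
\begin{equation}\label{eq.acute}
\ip{p_k}{p_\ell}\ge0\quad\text{for all } k,\ell\ge0.
\end{equation}

\subsection{Obtuse cones.}

The next theorem shows that the first $j$ halvings of the error take only $O(\kappa\sqrt j+j)$ iterations in total.

\begin{theorem}\label{thm.gauss}
Let $A$ be an affine subspace and $B$ an obtuse closed convex cone. Suppose~\eqref{eq.slater} holds and $0<\varepsilon<1$. Then $\|w_k-\bar w\|\le\varepsilon\|w_0-\bar w\|$ for all
\[
k\ge1600\,\kappa\sqrt{1+\log(1/\varepsilon)}+22\log(1/\varepsilon).
\]
\end{theorem}

We prove a stronger statement in which a single step gets only limited credit for a large drop in the error. This will be needed in Section~\ref{sec.finite}. For $T\ge2$ with $\delta_{T-1}>0$, define
\[
\Lambda_T:=\sum_{k=0}^{T-2}\log\min\left\{\frac{\delta_k}{\delta_{k+1}},\,T^2\right\}.
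\]
If $\delta_k>\varepsilon\delta_0$ and $k\ge1$, then $\Lambda_{k+1}\le\log(1/\varepsilon)$. Thus Theorem~\ref{thm.gauss} follows from the next proposition.

\begin{proposition}\label{prop.key}
Under the assumptions of Theorem~\ref{thm.gauss}, if $T\ge2$ and $\delta_{T-1}>0$ then
\[
T\le1600\,\kappa\sqrt{1+\Lambda_T}+22\Lambda_T.
\]
\end{proposition}

\begin{proof}
We apply a perceptron argument to the residuals $p_k$, with weights $\lambda_k$ that imitate $1/\delta_k$. Write $\Lambda:=\Lambda_T$ and $\eta:=T^{-2}$, and put $\lambda_{-2}=\lambda_{-1}=0$. Choose $\lambda_0,\dots,\lambda_{T-1}$ to maximize $\sum_k\lambda_k$ subject to the following constraints for $k=0,\dots,T-1$:
\begin{align}
\alpha_k:=\lambda_k-2\lambda_{k-1}+\lambda_{k-2}&\ge0,\label{eq.convex}\\
\lambda_k&\le1/\delta_k,\label{eq.cap}\\
\lambda_k&\le\tfrac32\lambda_{k-1}+\eta/\delta_k.\label{eq.growth}
\end{align}
Constraint~\eqref{eq.convex} makes the weights non-negative and non-decreasing. The feasible set is thus compact, and it contains zero, so a maximizer exists. Define
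\[
\phi_k:=\lambda_k-\lambda_{k-1}\ge0,\qquad \psi_k:=2\lambda_{k-1}-\lambda_k=\lambda_k-2\phi_k=\lambda_{k-2}-\alpha_k,\qquad \nu_k:=\lambda_k\delta_k\in[0,1].
\]
The constraints imply that
\begin{equation}\label{eq.psi}
|\psi_k|\le\lambda_k,\qquad -\eta/\delta_k\le\psi_k\le\lambda_{k-2},\qquad \lambda_k\le3\psi_k+4\eta/\delta_k.
\end{equation}
We will establish four claims.
\begin{enumerate}[label={\em Claim \arabic*:},wide,labelindent=0pt]
\item $\sum_{k<T}\phi_k\delta_k\le1+\Lambda$.
\item $\sum_{k<T}\lambda_k\|p_k\|\le20\kappa\sqrt{1+\Lambda}$.
\item $\sum_{k<T}\nu_k^2\le254\kappa\sqrt{1+\Lambda}+2\Lambda$.
\item $T\le3\sum_{k<T}\nu_k^2+5\Lambda+10\log T$.
\end{enumerate}
Claims 3 and 4 and the inequality $10\log T\le T/2+20$ yield the proposition.

\medskip\noindent{\em Claim 1:}
Summation by parts and~\eqref{eq.cap} give
\[
\sum_{k<T}\phi_k\delta_k=\nu_{T-1}+\sum_{k=0}^{T-2}\lambda_k(\delta_k-\delta_{k+1})\le1+\sum_{k=0}^{T-2}\left(1-\frac{\delta_{k+1}}{\delta_k}\right).
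\]
Each summand on the right is at most $\log(\delta_k/\delta_{k+1})$, and also at most $1\le\log T^2$.

\medskip\noindent{\em Claim 2:}
Let $S_\ell:=\sum_{i<\ell}\psi_iPp_i$. For $0\le\ell<T$ we have
\begin{equation}\label{eq.identity}
\sum_{i=1}^{\ell}\lambda_{i-2}(y_i-y_{i-1})=S_\ell+\sum_{i<\ell}\alpha_ip_i+\lambda_{\ell-2}p_\ell-\lambda_{\ell-1}u_\ell.
\end{equation}
Indeed, both sides vanish for $\ell=0$. Since $\psi_\ell Pp_\ell+(\alpha_\ell-\lambda_{\ell-2})p_\ell=-\psi_\ell u_{\ell+1}$, passing from $\ell$ to $\ell+1$ adds $\lambda_{\ell-1}(p_{\ell+1}-2u_{\ell+1}+u_\ell)$ to the right side. By~\eqref{eq.dy} it adds the same vector to the left side.

The left side of~\eqref{eq.identity} equals $\sum_{k=0}^{\ell-1}(\lambda_{k-1}-\lambda_{k-2})(y_\ell-y_k)$. By~\eqref{eq.proj}, its inner product with $p_\ell$ is non-positive. Using~\eqref{eq.acute} and~\eqref{eq.convex} to discard the terms $\alpha_i\ip{p_i}{p_\ell}$, we get
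\begin{equation}\label{eq.perceptron}
\ip{S_\ell}{Pp_\ell}\le\lambda_{\ell-1}\ip{u_\ell}{u_{\ell+1}}-\lambda_{\ell-2}\|p_\ell\|^2.
\end{equation}

Consider the potential $E_\ell:=\|S_\ell\|^2+\lambda_{\ell-1}^2\|u_\ell\|^2$, which starts at $E_0=0$. Suppose first that $\psi_\ell\ge0$. Then~\eqref{eq.perceptron}, the bound $\psi_\ell\le\lambda_{\ell-2}$, and $\|p_\ell\|^2=\|Pp_\ell\|^2+\|u_{\ell+1}\|^2$ imply that
\[
\|S_{\ell+1}\|^2-\|S_\ell\|^2\le2\psi_\ell\lambda_{\ell-1}\ip{u_\ell}{u_{\ell+1}}-2\psi_\ell^2\|u_{\ell+1}\|^2\le\lambda_{\ell-1}^2\|u_\ell\|^2-\psi_\ell^2\|u_{\ell+1}\|^2.
\]
Hence
\[
E_{\ell+1}-E_\ell\le(\lambda_\ell^2-\psi_\ell^2)\delta_\ell^2\le4\lambda_\ell\phi_\ell\delta_\ell^2\le4\phi_\ell\delta_\ell.
\]
Suppose next that $\psi_\ell<0$, so that $\lambda_\ell<2\phi_\ell$. From~\eqref{eq.psi} and $\|p_i\|\le\delta_i$ we have $\|S_{\ell+1}-S_\ell\|\le\eta$ and $\|S_\ell\|\le\ell$. Hence
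\[
E_{\ell+1}-E_\ell\le(2\ell+1)\eta+\lambda_\ell^2\delta_\ell^2\le(2\ell+1)\eta+2\phi_\ell\delta_\ell.
\]
Summing over $\ell<T$ and applying Claim 1, we obtain $\|S_T\|^2\le1+4(1+\Lambda)\le5(1+\Lambda)$.

We now use the strictly feasible direction $c-\bar w\in A-A$. Lemma~\ref{lem.basic}(iii) and (iv) give
\[
r\|p_k\|\le\ip{Pp_k}{c-\bar w}+\ip{p_k}{\bar w-y_k}\le\ip{Pp_k}{c-\bar w}+\delta_k(\delta_k-\delta_{k+1}).
\]
Multiply by $\psi_k^+\le1/\delta_k$ and sum over $k<T$. The vector $\sum_{k<T}\psi_k^+Pp_k$ is within $T\eta\le1$ of $S_T$. Also $\|c-\bar w\|\le\kappa r$ and $\delta_0\le2\kappa r$ by Lemma~\ref{lem.basic}(i). Therefore
\[
\sum_{k<T}\psi_k^+\|p_k\|\le\kappa(\|S_T\|+1)+2\kappa\le6\kappa\sqrt{1+\Lambda}.
\]
The claim follows from the last inequality in~\eqref{eq.psi}, because $4T\eta\le2$.

\medskip\noindent{\em Claim 3:}
By Theorem~\ref{thm.general}, $\sum_{k\ge a}\delta_k^2\le\delta_a^2+6\delta_a\sum_{k\ge a}\|p_k\|$. Multiply this inequality by $\lambda_a^2-\lambda_{a-1}^2$, which lies between $0$ and $2\phi_a/\delta_a$, and sum over $a<T$. This yields
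\[
\sum_{k<T}\nu_k^2\le2\sum_{a<T}\phi_a\delta_a+12\sum_{k<T}\lambda_k\|p_k\|+12\lambda_{T-1}\sum_{k\ge T}\|p_k\|.
\]
The last term is at most $12\kappa$ by Lemma~\ref{lem.basic}(iv). Claims 1 and 2 bound the other two terms.

\medskip\noindent{\em Claim 4:}
Call an index $k$ {\em tight} if~\eqref{eq.cap} or~\eqref{eq.growth} holds with equality at $k$. If $k$ is not tight, then $k<T-1$ and $\alpha_{k+1}=0$, since otherwise we could increase $\lambda_k$. Hence $\{0,\dots,T-1\}$ splits into blocks $\{j+1,\dots,k\}$ such that $k$ is tight and $i\mapsto\lambda_i$ is affine on $\{j,\dots,k\}$.

If~\eqref{eq.cap} is an equality at the end $k$ of a block, then $\nu_i\ge\lambda_i\delta_k\ge(i-j)/(k-j)$ on the block. Its length is then at most $3\sum_{i=j+1}^k\nu_i^2$. If~\eqref{eq.growth} is an equality at $k$, then $\phi_k>\frac12\lambda_{k-1}\ge\frac12(k-1-j)\phi_k$, and the block has length at most two. Consequently
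\[
T\le3\sum_{k<T}\nu_k^2+2s,
\]
where $s$ is the number of indices at which~\eqref{eq.growth} is an equality.

To bound $s$, let $\nu_k':=\lambda_{k-1}\delta_k\le\nu_k$. Equality in~\eqref{eq.growth} means that $\nu_k+2\eta=\frac32(\nu_k'+2\eta)$. Since $\nu_0'=0$, $\nu_{k+1}'=\nu_k\delta_{k+1}/\delta_k$, and $1+1/(2\eta)\le T^2$, we have
\[
\left(\frac32\right)^s\le\prod_{k<T}\frac{\nu_k+2\eta}{\nu_k'+2\eta}=\frac{\nu_{T-1}+2\eta}{2\eta}\prod_{k=0}^{T-2}\frac{\nu_k+2\eta}{\nu_{k+1}'+2\eta}\le T^2e^{\Lambda}.
\]
Thus $2s\le5\Lambda+10\log T$.
\end{proof}

\subsection{The non-negative orthant and the semidefinite cone.}\label{sec.finite}

For these two cones we show that, apart from $O(n)$ exceptional steps, the error $\delta_k$ is always comparable to an entry or eigenvalue of $\bar w$. This bounds $\Lambda_T$, and Proposition~\ref{prop.key} then bounds $T$. In the semidefinite case, $\R^n$ stands for the space of symmetric matrices with the Frobenius norm, so $n$ is the dimension of that space.

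\begin{theorem}\label{thm.finite}
Let $A\subseteq\R^n$ be an affine subspace and let $B$ be the non-negative orthant or the positive semidefinite cone. If~\eqref{eq.slater} holds, then $w_k=\bar w$ for all $k\ge k_0$, where
\[
k_0=O\left(\kappa\sqrt{n\log(2n\kappa)}+n\log(2n\kappa)\right).
\]
\end{theorem}

\begin{proof}
Rounding up, we may assume that $\kappa$ is an integer. Suppose $T\ge2$ and $\delta_{T-1}>0$. It suffices to prove the stated bound for $T$. Let
\[
M:=25n\kappa T,\qquad \Gamma:=M^{11},\qquad \mu_a:=\sup_{k\ge a}\|u_k\|.
\]
Call an index $a<T$ {\em steep} if $\|u_a\|>M\mu_{a+1}$. Note that $\mu_a\le M\mu_{a+1}$ when $a$ is not steep. In the orthant case we identify vectors with diagonal matrices. In both cases let $\omega_1,\dots,\omega_d\ge0$ be the eigenvalues of $\bar w$, where $d\le n$. We will establish three claims.
\begin{enumerate}[label={\em Claim \arabic*:},wide,labelindent=0pt]
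\item There are at most $6n$ steep indices.
\item $\delta_a\le6\kappa\mu_{a-1}$ for all $a\ge1$.
\item If $1\le a<T$ and neither $a-1$ nor $a$ is steep, then $\omega_i/\Gamma\le\delta_a\le\Gamma\omega_i$ for some $i$.
\end{enumerate}
We first deduce the theorem. Each term of $\Lambda_T$ is at most $2\log M$. By Claim 1, Claim 3 applies to all but at most $13n$ indices. For fixed $i$, the indices $a$ with $\omega_i/\Gamma\le\delta_a\le\Gamma\omega_i$ are consecutive. By telescoping, they contribute at most $\log\Gamma^2+2\log M=24\log M$ to $\Lambda_T$. Hence $\Lambda_T\le50n\log M$, and Proposition~\ref{prop.key} gives
\[
T=O\left(\kappa\sqrt{n\log M}+n\log M\right).
\]
In particular $M=O(n^2\kappa^2\log M)$, so $\log M=O(\log(2n\kappa))$, and the bound follows. It remains to prove the claims.

\medskip\noindent{\em Claim 1:}
Let $\ell>a$. Summing~\eqref{eq.dy} gives
\[
y_\ell-y_a=u_a-u_\ell+\sum_{i=a+1}^{\ell}(p_i-u_i).
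\]
Take the inner product with $p_\ell$ and apply~\eqref{eq.proj} and~\eqref{eq.acute} to get
\[
\ip{u_a}{u_{\ell+1}}\le\ip{u_\ell+\sum_{i=a+1}^{\ell}u_i}{u_{\ell+1}}\le(\ell+1-a)\,\mu_{a+1}\|u_{\ell+1}\|.
\]
Consider the unit vectors $u_a/\|u_a\|$ for the steep indices of one parity, and suppose there are $s$ of them. By the last inequality, the off-diagonal entries $g_{ab}$ of their Gram matrix lie in $[-1,\gamma]$, where $\gamma:=T/M\le1/(25n)$. This matrix is positive semidefinite with trace $s$ and rank at most $n$. Thus $\sum g_{ab}\ge0$ and $\sum g_{ab}^2\ge s^2/n$, and so
\[
s^2\left(\frac1n-\gamma\right)\le\sum_{a,b}(g_{ab}+1)(g_{ab}-\gamma)\le2s.
\]
It follows that $s\le3n$ for each parity.

\medskip\noindent{\em Claim 2:}
By~\eqref{eq.affine}, $t:=\dist(x_a,B)\le\|x_a-y_{a-1}\|\le2\mu_{a-1}$. The point $z:=(rx_a+tc)/(r+t)$ lies in~$A$. It also lies in $B$, because for $t>0$ it is a convex combination of $\Pi_B(x_a)$ and $c+(r/t)(x_a-\Pi_B(x_a))$. Since $\|x_a-c\|\le\|w_a-c\|\le\kappa r$, we have $\|x_a-z\|\le\kappa t$. Lemma~\ref{lem.basic}(i) now gives
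\[
\delta_a\le2\|w_a-z\|\le2(\|u_a\|+\kappa t)\le6\kappa\mu_{a-1}.
\]

\medskip\noindent{\em Claim 3:}
Suppose that no $\omega_i$ lies in $[\delta_a/\Gamma,\Gamma\delta_a]$. Fix $\ell\ge a$ and let $\pi_i\ge0$ be the diagonal entries of $p_\ell$ in an orthonormal eigenbasis of $\bar w$. The matrices $p_\ell$ and $y_\ell$ are positive semidefinite with $\ip{p_\ell}{y_\ell}=0$, so $p_\ell y_\ell=0$. Hence
\[
\sum_i\omega_i^2\pi_i=\tr(\bar wp_\ell\bar w)=\tr\big((\bar w-y_\ell)p_\ell(\bar w-y_\ell)\big)\le\delta_a^2\|p_\ell\|.
\]
Treating the small and the large eigenvalues separately, we obtain
\begin{equation}\label{eq.gap}
\ip{\bar w}{p_\ell}\le\frac{\delta_a}{\Gamma}\sum_i\pi_i+\frac1{\Gamma\delta_a}\sum_i\omega_i^2\pi_i\le\frac{2\sqrt n\,\delta_a}{\Gamma}\|p_\ell\|\quad\text{for all }\ell\ge a.
\end{equation}

Now fix $j\ge a$ and let $b:=j+M^2$. Since $M\ge50\kappa$, Theorem~\ref{thm.general} gives $\delta_b\le4^{-M}\delta_a\le\delta_a/\Gamma$. Define the following elements of $B^*$:
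\[
v:=\sum_{k=j+1}^{b-1}\sum_{\ell>k}p_\ell,\qquad h:=p_j+v.
\]
The vector $h$ is a combination of the $p_\ell$, $\ell\ge a$, with coefficients in $[0,M^2]$. Lemma~\ref{lem.basic}(iv) and~\eqref{eq.gap} therefore give
\[
\|h\|\le M^2\kappa\delta_a,\qquad \ip{\bar w}{h}\le2\sqrt n\,M^2\kappa\delta_a^2/\Gamma.
\]
By~\eqref{eq.affine} we have $\bar w-y_k=P\sum_{\ell>k}p_\ell+u_k-u_{k+1}$, and thus
\[
Qp_j+Pv=u_b+\sum_{k=j+1}^{b-1}(\bar w-y_k).
\]
Take the inner product of both sides with $h$. On the left we get
\[
\|Qp_j\|^2+\|Pv\|^2+\ip{p_j}{v}\ge\|u_{j+1}\|^2.
\]
On the right we use $\ip{y_k}{h}\ge0$. The result is
\[
\|u_{j+1}\|^2\le\delta_b\|h\|+M^2\ip{\bar w}{h}\le3\sqrt n\,\kappa M^4\delta_a^2/\Gamma.
\]
Since $j\ge a$ was arbitrary, the same bound holds for $\mu_{a+1}^2$. Neither $a-1$ nor $a$ is steep, so Claim 2 yields
\[
\delta_a^2\le36\kappa^2M^4\mu_{a+1}^2\le\frac{108\sqrt n\,\kappa^3}{M^3}\,\delta_a^2<\delta_a^2,
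\]
a contradiction.
\end{proof}

We can now answer the conjecture in~\cite[Sec.~6]{PVZ} on the number of iterations until termination.

\begin{corollary}\label{cor.orthant}
Let $L\subseteq\R^n$ be a linear subspace such that $L$ or $L^\perp$ has margin $\rho>0$. From any starting point, the iteration of~\eqref{eq.max} reaches a fixed point within
\[
O\left(\frac{\sqrt{n\log(2/\rho)}}{\rho}+n\log\frac2\rho\right)
\]
steps. In particular, it does so within $O(\rho^{-1}\sqrt n\log(2/\rho))$ steps.
\end{corollary}

\begin{proof}
The mapping~\eqref{eq.max} is unchanged when $L$ and $L^\perp$ are swapped, so we may assume that $\rho=\rho(L)$. Apply Theorem~\ref{thm.finite} with $\kappa=2/\rho$ and note that $\rho\le1/\sqrt n$.
\end{proof}

\section{Lower bounds.}\label{sec.lower}

In the following examples, $N$ constraints become active one after another at intervals of $m$ steps. Correcting each of them drives the iterate into the next one.

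\begin{theorem}\label{thm.lower}
For all positive integers $m$ and $N$ there exist a linear subspace $L\subseteq\R^{3N}$ and a point $w_0\in\R^{3N}_{++}$ such that
\[
4m\sqrt N\le\frac1{\rho(L)}\le14m\sqrt N
\]
and the iterates of~\eqref{eq.max} satisfy $\|w_{mN}-\bar w\|>2^{-10N}\|w_0-\bar w\|$.
\end{theorem}

\begin{proof}
{\em The subspace.} Let $\sigma:=1/(32m^2)$. Let $G\in\R^{N\times N}$ be the tridiagonal matrix with $\sigma$ on the diagonal and $-\sigma/4$ next to the diagonal. Its eigenvalues lie in $[\sigma/2,3\sigma/2]$. Put $D:=(I-G)^{1/2}$ and let $L$ be the range of the isometry
\[
V(\zeta,\xi):=\left(G^{1/2}\zeta,\ \frac{\xi+D\zeta}{\sqrt2},\ \frac{\xi-D\zeta}{\sqrt2}\right),\qquad \zeta,\xi\in\R^N.
\]
The leading $N\times N$ block of $P=\Pi_L$ is $G$. Observe that $1/\rho(L)=\min\{\|x\|:x\in L,\ x\ge\one\}$. For $\zeta:=G^{-1/2}\one$, the point $\hat x:=V(\zeta,|D\zeta|+\sqrt2\,\one)$ satisfies $\hat x\ge\one$ and
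\[
\|\hat x\|^2\le3\|\zeta\|^2+4N\le196m^2N.
\]
Conversely, $G^{1/2}\zeta\ge\one$ forces $\|\zeta\|^2\ge2N/(3\sigma)\ge16m^2N$. This proves the bounds on $\rho(L)$.

\medskip\noindent{\em The residuals.} We define vectors $p_k\in\R^N_+$ and verify afterwards that they are the residuals of the algorithm. Let $t_j:=(j-1)m$, $\beta_1:=1$, and $\beta_j:=0$ for $j\ge2$. Start from $p_{-1}:=(2,0,\dots,0)$. For $0\le k<t_j$ set $p_k^{(j)}:=0$, and for $k\ge t_j$ set
\begin{equation}\label{eq.recursion}
p_k^{(j)}:=\Big(p_{k-1}^{(j)}-(Gp_{k-1})^{(j)}+\beta_j-\sum_{t_j\le i<k}(Gp_i)^{(j)}\Big)^+.
\end{equation}
For a fixed $j$, abbreviate
\[
f_k:=\frac\sigma4\left(p_k^{(j-1)}+p_k^{(j+1)}\right),\qquad g_k:=\beta_j+\sum_{i=t_j}^kf_i,
\]
where entries with index $0$ or $N+1$ are zero. For $k\ge t_j$ the recursion reads
\begin{equation}\label{eq.increment}
p_{k+1}^{(j)}=\Big(p_k^{(j)}+g_k+f_k-\sigma\Big[p_k^{(j)}+\sum_{i=t_j}^kp_i^{(j)}\Big]\Big)^+.
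\end{equation}
We show by induction on $j$ that
\begin{equation}\label{eq.monotone}
p_{t_j-1}^{(j)}<p_{t_j}^{(j)}\le3g_{t_j},\qquad \tfrac12g_k\le p_{k+1}^{(j)}-p_k^{(j)}\le2g_k\ \text{ for } t_j\le k<t_j+2m.
\end{equation}
Note that~\eqref{eq.monotone} makes $p_k^{(j)}$ non-decreasing for $-1\le k\le t_j+2m$, and positive for $t_j\le k\le t_j+2m$.

For $j=1$, the first part of~\eqref{eq.monotone} holds because $p_0^{(1)}=3-2\sigma$ and $g_0\ge1$. For $j\ge2$ we have $p_{t_j}^{(j)}=\frac\sigma4p_{t_j-1}^{(j-1)}$. By the induction hypothesis this is positive and at most $f_{t_j}=g_{t_j}$. For the second part we use induction on $k$. The earlier increments and the monotonicity of $g_k$ give $p_i^{(j)}\le5mg_k$ for $t_j\le i\le k$. The term subtracted in~\eqref{eq.increment} is therefore at most $\sigma(2m+1)5mg_k\le g_k/2$. Since $0\le f_k\le g_k$, this proves~\eqref{eq.monotone}.

Let $a_j:=p_{jm}^{(j)}$. Then~\eqref{eq.monotone} gives $a_1\ge m/2$. For $j\ge2$ and $t_j\le k<t_j+m$ we have $f_k\ge\sigma a_{j-1}/4$, and so
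\[
a_j\ge\frac12\sum_{k=t_j}^{t_j+m-1}g_k\ge\frac{\sigma m^2}{16}a_{j-1}=2^{-9}a_{j-1}.
\]
Hence $a_N\ge2^{8-9N}m$.

\medskip\noindent{\em The starting point.} Define $z\in\R^N$ by
\[
z^{(j)}:=-\beta_j-\sum_{0\le i<t_j}(Gp_i)^{(j)}.
\]
Thus $z^{(1)}=-1$, and $z^{(j)}=\sum_{0\le i<t_j}f_i>0$ for $j\ge2$. Extend each $p_k$ by zeros to a vector in $\R^{3N}$. For $\tau>0$ and $k\ge0$ put
\[
x_k:=V(G^{-1/2}z,\tau\one)+P\sum_{0\le i<k}p_i,\qquad u_k:=Qp_{k-1},\qquad w_k:=x_k+u_k.
\]
Choose $\tau$ so large that $x_k>|u_k|$ in the last $2N$ entries for all $k\le mN$. Then $w_0>0$, because $w_0^{(1)}=1-2\sigma$ and $w_0^{(j)}\ge z^{(j)}$ for $2\le j\le N$.

By~\eqref{eq.affine}, these vectors agree with the iterates and residuals of the algorithm for $k\le mN$, provided that $p_k=(u_k-x_k)^+$ for all such $k$. In the last $2N$ entries this holds by the choice of $\tau$. In an entry $j\le N$ with $k\ge t_j$ it is~\eqref{eq.recursion}. In an entry $j\le N$ with $k<t_j$, the monotonicity of $p_k^{(j-1)}$ gives
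\[
u_k^{(j)}=f_{k-1}\le f_k\le\sum_{k\le i<t_j}f_i=x_k^{(j)},
\]
so both sides are zero.

Lemma~\ref{lem.basic}(ii) now gives $\delta_{mN}\ge a_N\ge2^{8-9N}m$. On the other hand, $x_0+\hat x\in L\cap\R^{3N}_+$ and $\|u_0\|\le2$. Lemma~\ref{lem.basic}(i) thus gives $\delta_0\le2(2+\|\hat x\|)\le32m\sqrt N$. Since $\sqrt N\le2^N$, we conclude that $\delta_{mN}>2^{-10N}\delta_0$.
\end{proof}

In these examples, reaching relative accuracy $\varepsilon=2^{-10N}$ takes more than
\[
mN\ge\frac{\sqrt N}{14\rho}=\Omega\left(\rho^{-1}\sqrt{\log(1/\varepsilon)}\right)
\]
iterations. As $m$ and $N$ vary, this matches Theorem~\ref{thm.gauss} up to a constant factor for $\varepsilon\le2^{-10}$ with $\log(1/\varepsilon)=O(\rho^{-2})$. The case $N=1$ shows that the dependence on $\kappa$ in Theorem~\ref{thm.general} is optimal. Finally, since $n=3N$, termination takes $\Omega(\rho^{-1}\sqrt n)$ iterations, which matches Corollary~\ref{cor.orthant} up to the logarithm.

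\section{Final Remarks.}\label{sec.final}

Strict feasibility speeds up the whole Douglas-Rachford sequence. The number of iterations is linear in the condition measure for all pairs of closed convex sets (Theorem~\ref{thm.general}). For a subspace and the orthant, its worst-case order is $\rho^{-1}\sqrt{\log(1/\varepsilon)}$ when $\log(1/\varepsilon)=O(n)$, and it is $\rho^{-1}\sqrt n$ up to a logarithm for an exact solution (Theorems~\ref{thm.gauss}, \ref{thm.finite}, and~\ref{thm.lower}).

Three questions remain open. First, we do not know whether Theorem~\ref{thm.gauss} holds for arbitrary convex sets. Its proof uses obtuseness only to pass from~\eqref{eq.identity} to~\eqref{eq.perceptron}. Second, we do not know whether the logarithm in Corollary~\ref{cor.orthant} can be removed. Third, when neither $L$ nor $L^\perp$ meets $\R^n_{++}$, condition~\eqref{eq.slater} fails for both, and our results do not bound the time needed to identify the maximum support sets in~\cite[Thm.~5(i)]{PVZ}.

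\end{document}
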